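# Wasserstein autoencoders beyond the empirical rate: root-$n$ and minimax convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wasserstein autoencoder whose latent penalty is the exact 1-Wasserstein distance between the encoded sample and the uniform prior on a $d$-dimensional torus. With $n$ observations this penalty is at least of order $n^{-1/d}$ for every encoder, and the available guarantees stop at that order. We show that the minimiser is much more accurate than the loss it minimises. For every $d\ge4$ and a well-specified model, the generated law converges in $W_1$ (i) at the rate $n^{-1/2}$ for regular parametric classes, (ii) at the rate $n^{-1/4-1/d+\varepsilon}$ for every sufficiently smooth class, whatever its architecture, and (iii) at the minimax rate $n^{-(s+1)/(2s+d)}$ for $s$-Hölder densities and gradient encoders. The rates in (i) and (iii) hold up to logarithms. The critic is not restricted and the sample is not smoothed.

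## 1. Wasserstein autoencoders

### 1.1 The model problem

Let $\mu$ be a probability measure with compact support $M\subset\mathbb R^D$. We observe an i.i.d. sample $X_1,\dots,X_n$ from $\mu$, with empirical measure $\mu_n$, and we wish to generate new points from $\mu$. The latent space is $\mathbb T=\mathbb R^d/\mathbb Z^d$, with geodesic distance $|x-y|$ and uniform probability measure $\lambda$. We compare measures through

$$W_1(\alpha,\beta)=\min_\pi\int|x-y|\,d\pi=\max_{\operatorname{Lip}(\varphi)\le1}\int\varphi\,d(\alpha-\beta),$$

where $\pi$ ranges over the couplings of $\alpha$ and $\beta$. The function $\varphi$ is the *critic* of adversarial training. We write $F_\sharp\alpha$ for the image of $\alpha$ under $F$.

### 1.2 Classes of autoencoders

An *autoencoder* is a pair $a=(F,G)$ of $K$-Lipschitz maps $F:M\to\mathbb T$ and $G:\mathbb T\to\mathbb R^D$. Fix $\gamma>0$ and set

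$$\mathcal R(a)=\int|x-G(F(x))|\,d\mu,\qquad \delta(a)=W_1(F_\sharp\mu,\lambda),\qquad \mathcal E(a)=\mathcal R(a)+\gamma\,\delta(a).$$

This is the objective of Tolstikhin et al. (2018), with the latent penalty proposed by Patrini et al. (2019). It controls the error of the generated law, because

$$W_1(G_\sharp\lambda,\mu)\le\mathcal R(a)+K\delta(a).\tag{1.1}$$

We call $a$ *exact* if $\mathcal E(a)=0$. In that case $F:M\to\mathbb T$ is a bijection with inverse $G$, and the points $F(X_i)$ are i.i.d. uniform.

### 1.3 Training

**Definition 1.1 (Trained autoencoder).** Let $\mathcal R_n$ and $\mathcal E_n$ be obtained from $\mathcal R$ and $\mathcal E$ by replacing $\mu$ with $\mu_n$. A *trained autoencoder* in a class $\mathcal A$ is a minimiser $\hat a$ of $\mathcal E_n$ over $\mathcal A$.

Optimisation errors are not considered.

## 2. State of the art and results

The usual analysis starts from

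$$|\mathcal E_n(a)-\mathcal E(a)|\le(1+K^2+\gamma K)\,W_1(\mu_n,\mu).\tag{2.1}$$

Bounds by a Lipschitz constant times an empirical Wasserstein distance are used by Schreuder et al. (2021) for generative models and by Loulakis and Makridakis (2023) for regression. If the class contains an exact autoencoder and $d\ge3$, then (2.1) gives $\mathbb E\,\mathcal E(\hat a)\le Cn^{-1/d}$. Statistical analyses of Wasserstein autoencoders include Chakrabarty and Das (2021) and Chakraborty and Bartlett (2024). We know of no guarantee below $n^{-1/d}$ for the $W_1$ penalty.

Uniform convergence cannot give one. No measure with $n$ atoms is closer to $\lambda$ than $cn^{-1/d}$, so $\mathcal E_n\ge c\gamma n^{-1/d}$ even where $\mathcal E=0$. This is the sense in which the Wasserstein distance fails to generalise (Arora et al., 2017). The known minimax estimators therefore smooth the sample (Liang, 2021; Niles-Weed and Berthet, 2022) or restrict the critic (Stéphanovitch et al., 2024).

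Are these modifications necessary? For the distance measured in data space, Bernton et al. (2019, §2.1.3) ask whether the root-$n$ rate survives in higher dimensions. Schreuder et al. (2021, §6) ask whether fitting the raw empirical measure can be optimal. We answer both questions for the distance measured in latent space, and both answers are positive. The choice of space matters, as Remark 5.2 shows.

#### Why the minimiser is better than the loss

Write $h=n^{-1/d}$. We prove that a latent discrepancy $\delta\le h$ raises the loss by about $\delta^2/h$. It competes with a random linear term. At an exact autoencoder the encoded sample is uniform on a homogeneous space, so this term has mean zero *whatever the data law*. Its size is about $\delta/(h\sqrt n)$, and the two factors $1/h$ cancel. Theorem 4.5 and Corollary 4.6 make this precise.

#### Convergence rates

Theorem 5.1 gives the root-$n$ rate for regular parametric classes. Theorem 5.3 gives a rate faster than $n^{-1/4}$ under smoothness alone, with no identifiability condition and no bound on the number of parameters. Theorem 5.4 gives the minimax rate at every non-integer Hölder smoothness. Remark 5.6 lists what is not covered.

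#### Remarks on bibliography

The idea that optimal matching behaves at large scales like a Poisson equation is due to Caracciolo et al. (2014), and was made rigorous for the quadratic cost in the plane by Ambrosio et al. (2019). For recent work on fluctuations of the quadratic cost, see Feng and Mordant (2026) and Feng (2026). We need estimates for the linear cost, which we prove below.

Our proofs adapt three known techniques: the level-set iteration of Stampacchia (1965), the sequential coupling of Marton (1996), and the combination of a variance inequality with Green function bounds from stochastic homogenisation (Gloria and Otto, 2011). Bernton et al. (2019) observed that symmetry should remove the bias in Gaussian location models.

## 3. Probabilistic setting and preliminaries

### 3.1 Conventions

From now on $d\ge4$, $h=n^{-1/d}$ and $n$ is large. We use a confidence parameter $\ell$ with $10\log n\le\ell\le n^{c_0}$.

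The symbol $\mathcal L$ denotes a factor $C\ell^{C'}$, which may change from line to line. The exponent $C'$ depends only on $d$, while $C$ may depend on the fixed data of the problem. We write $A\lesssim B$ for $A\le\mathcal LB$. The constant $c_0(d)>0$ is so small that $\mathcal L\le h^{-1/2}$ for each such factor. In particular, balls of radius $\lesssim h$ are Euclidean.

Norms $\|\cdot\|_p$ refer to $\lambda$. The function $\chi_b$ is a standard mollifier supported in $B(0,b)$.

### 3.2 Potentials and cells

Let $z=(z_1,\dots,z_n)$ be distinct points of $\mathbb T$, with empirical measure $\lambda_z$. Let $\varphi$ be an optimal critic for $W=W_1(\lambda,\lambda_z)$, normalised by $\int\varphi\,d\lambda=0$. Define

$$\Gamma(x,y)=|x-y|-\varphi(x)+\varphi(y)\ge0.$$

Optimal couplings are concentrated on $\{\Gamma=0\}$. For $i\ne j$, the level sets of $|x-z_i|-|x-z_j|$ are null. Hence the optimal coupling is induced by a map $T$, with $\Gamma(x,Tx)=0$ a.e. Each *cell* $V_i=T^{-1}(z_i)$ has measure $1/n$.

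We call $z$ *spread* if every ball of radius $h$ contains at most $C_1\ell^2$ of its points. Let $Z$ be an i.i.d. uniform configuration. By Chernoff's bound and a union bound, we can choose $C_1$ so that $Z$ is spread with probability at least $1-e^{-2\ell^2}$.

We shall use the elementary inequality

$$|a+w|\le|a|+\frac{a\cdot w}{|a|}+\frac{|w|^2}{2|a|},\qquad a,w\in\mathbb R^d,\ a\ne0.\tag{3.1}$$

### 3.3 Two local inequalities

**Lemma 3.1 (A Poincaré inequality).** *Let $z$ be spread and $h\le b\lesssim h$. Let $f$ be 2-Lipschitz and $g\ge0$ integrable, with*

$$f(x')-f(x)\le\Gamma(x',Tx)+g(x)\quad\text{for all }x'\text{ and a.e. }x.\tag{3.2}$$

*Let $\bar g(x)$ be the mean of $g$ over $B(x,b)$, and $\omega(x)$ the mean of $|f(y)-f(y')|$ over $B(x,b)^2$. Then $\omega^2\lesssim h\bar g$, and $\tilde f=f*\chi_b$ satisfies $\|\nabla\tilde f\|_2^2\lesssim\|g\|_1/h$.*

*Proof.* Fix $B=B(x_0,b)$ and $|w|\le b$. By (3.1) and $\Gamma(x,Tx)=0$,

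$$\Gamma(x+w,Tx)+\Gamma(x-w,Tx)\le\frac{|w|^2}{|x-Tx|}+\big[2\varphi(x)-\varphi(x+w)-\varphi(x-w)\big].$$

Integrate against a cutoff $\zeta\in[0,1]$ which equals 1 on $B$, vanishes outside $2B$ and satisfies $|\nabla\zeta|\le C/b$. The bracket contributes

$$\int\big(\zeta(x+w)-\zeta(x)\big)\big(\varphi(x+w)-\varphi(x)\big)\,dx\le C|w|^2b^{d-1}.$$

Since $z$ is spread,

$$\int_{2B}\frac{dx}{|x-Tx|}\le\frac{\lambda(2B)}b+\sum_{z_i\in3B}\int_{B(z_i,b)}\frac{dx}{|x-z_i|}\lesssim b^{d-1}.$$

Thus the mean of $\Gamma(x+w,Tx)$ over $B$ is $\lesssim|w|^2/h$.

Join $y,y'\in B$ by $N\ge2$ equal steps and apply (3.2) to each step. Integrate first in $y$ with $y'-y$ fixed, and then in $y'-y$. This gives

$$\omega(x_0)\lesssim h/N+N\bar g(x_0).$$

If $\bar g(x_0)<h$, optimise over $N$. Otherwise use $\omega\le4b$. The last assertion follows from $|\nabla\tilde f|\le C\omega/b$. ∎

**Lemma 3.2 (The cost of reassignment).** *Let $z$ be spread. Let $\pi$ be a measure with first marginal at most $C\lambda$, concentrated on pairs $(x,z_j)$ with $x\in V_i$ and $|x-z_i|+|z_j-z_i|\lesssim h$. Then*

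$$\Big(\int|y-z_i|\,d\pi(x,y)\Big)^2\lesssim\frac hn\int\Gamma\,d\pi.$$

*Proof.* Fix $j\ne i$, put $2a=|z_j-z_i|$, and use the spheroidal coordinates

$$\sigma=\frac{|x-z_j|+|x-z_i|}{2a}\ge1,\qquad\tau=\frac{|x-z_j|-|x-z_i|}{2a}\in[-1,1].$$

After integration over the angles, the volume element is

$$c_d\,a^d(\sigma^2-\tau^2)\big[(\sigma^2-1)(1-\tau^2)\big]^{(d-3)/2}\,d\sigma\,d\tau\le c_d\,a^d\sigma^{d-1}\,d\sigma\,d\tau.$$

On the relevant part of $V_i$ we have $a\sigma\lesssim h$, and $\Gamma(x,z_j)/(2a)$ equals $\tau$ plus a constant. So for each $t>0$ the condition $\Gamma(x,z_j)<t|z_j-z_i|$ holds on a set of measure $\lesssim t/n$. There are $\lesssim1$ relevant indices $j$. Splitting the integral according to this condition gives

$$\int|y-z_i|\,d\pi\lesssim\frac1t\int\Gamma\,d\pi+\frac{th}n.$$

Now optimise over $t$. ∎

## 4. Estimates for the optimal critic and the latent loss

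### 4.1 The size of the critic

Let $z,z'$ be spread configurations, and let $I=\{i:z_i\ne z_i'\}$. Primes mark the objects attached to $z'$. Let $u$ be $\varphi'-\varphi$ minus one of its medians. Then $u(x)-u(y)=\Gamma(x,y)-\Gamma'(x,y)$, so a.e.

$$u(T'x)\le u(x)\le u(Tx),\qquad\Gamma(x,T'x)\le u(Tx)-u(T'x).\tag{4.1}$$

For $t\ge0$ and $\sigma>0$, set

$$f=\min\{(u-t)_+,\sigma\},\qquad g=f\circ T-f\ge0,\qquad k(t)=\#\{i\in I:u(z_i)>t\}.$$

We have $f(x')-f(Tx)\le(u(x')-u(Tx))_+\le\Gamma(x',Tx)$, so (3.2) holds. Moreover,

$$\int f\,d\lambda\le\frac\sigma2,\qquad\|g\|_1\le\int(f\circ T-f\circ T')\,d\lambda\le\frac{\sigma k(t)}n.\tag{4.2}$$

If $k(t)=0$, Lemma 3.1 shows that $f$ is constant. It vanishes on half of the torus, so $u\le t$ everywhere. This qualitative conclusion does not need spreadness. Taking $z'=z$ shows that $\varphi$ is unique. It therefore depends continuously on $z$ and is equivariant under the isometries of $\mathbb T$. For the random configuration $Z$, it follows that

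$$\mathbb E\,\varphi(x)=\mathbb E\int\varphi\,d\lambda=0\quad\text{for every }x.\tag{4.3}$$

**Lemma 4.1 (Uniform stability).** *Let $\kappa(x)=(1+|x|/h)^{2-d}$ and*

$$S=\sup_x\sum_{i\in I}\big[\kappa(x-z_i)+\kappa(x-z_i')\big].$$

*Then $\|\varphi'-\varphi\|_\infty\lesssim h(1+S)$.*

*Proof.* Take $b=h$ and $k'=k(t+\sigma+4h)$. Let $\varsigma=\sum\chi_h(\cdot-z_i)$, summed over the indices counted by $k'$. Since $u$ is 2-Lipschitz, $\tilde f=\sigma$ on the support of $\varsigma$.

The mean-zero Green function $\mathcal G$ of $\mathbb T$ satisfies $|\mathcal G(x)|\le C|x|^{2-d}$. Hence $|\mathcal G*\varsigma|\le Ch^{2-d}S$. By Cauchy–Schwarz, Lemma 3.1 and (4.2),

$$\Big(\frac{k'\sigma}2\Big)^2\le\Big(\int\big(\tilde f-{\textstyle\int}f\big)\varsigma\Big)^2\le\|\nabla\tilde f\|_2^2\int\varsigma\,(\mathcal G*\varsigma)\lesssim\frac{\sigma k(t)}{nh}\,k'h^{2-d}S.$$

As $nh^d=1$, this reads $k'\lesssim k(t)\,hS/\sigma$. We can choose $\sigma\lesssim h(1+S)$ so that $k'\le k(t)/2$ for all $t\ge0$. After $O(\log n)$ steps the count vanishes, and so $\sup u\lesssim h(1+S)$.

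Exchanging $z$ and $z'$ bounds $\sup(-u)$. Finally, $\varphi'-\varphi=u-\int u$. ∎

**Proposition 4.2 (The critic is uniformly small).** *There is $L\lesssim1$ such that, with probability at least $1-e^{-\ell^2}$, the configuration $Z$ is spread and $\|\varphi\|_\infty\le Lh$.*

*Proof.* Let $A$ be a set of spread configurations with $\mathbb P(Z\in A)\ge e^{-2\ell^2}$. We couple $Z$ with a configuration $Z'$ whose law is that of $Z$ conditioned on $A$. Let $q_i$ be the conditional density of $Z_i'$ given $Z_1',\dots,Z_{i-1}'$. Given the past, draw $(Z_i,Z_i')$ from a maximal coupling of $\lambda$ and $q_i\lambda$.

For fixed $x$, put

$$Y_i=\mathbf 1_{Z_i\ne Z_i'}\big[\kappa(x-Z_i)+\kappa(x-Z_i')\big]\in[0,2].$$

For $|a|\le1$ and $q\ge0$, Young's inequality gives $a(q-1)\le q\log q-q+1+a^2$. So the conditional mean of $Y_i$ given the past is

$$m_i=\int\kappa(x-\cdot)\,|q_i-1|\,d\lambda\le\int\kappa^2\,d\lambda+\int q_i\log q_i\,d\lambda.$$

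Since $d\ge4$, we have $n\int\kappa^2\le C\log n$. By the chain rule for relative entropy, $\mathbb E\sum_i\int q_i\log q_i\le2\ell^2$, and this sum does not depend on $x$. Also $e^{y/2}\le1+y$ on $[0,2]$, so $\mathbb E\exp\sum_i(Y_i/2-m_i)\le1$.

Apply Markov's inequality, and take a union bound over an $h$-net of points $x$. The function $\kappa$ changes by a bounded factor under shifts of length $h$, so $S\le C\ell^2$ with probability at least $7/8$. By Lemma 4.1 there is $L_0\lesssim1$, independent of $A$, such that

$$\mathbb P\big(\|\varphi'-\varphi\|_\infty\le L_0h\big)\ge3/4.$$

Let $m$ be a median of the random variable $\varphi(0)$. Consider the set of spread configurations with $\varphi(0)>m+L_0h$. If its probability were at least $e^{-2\ell^2}$, the coupling would give $\mathbb P(\varphi(0)>m)\ge3/4$, which is impossible. The lower tail is treated in the same way. Hence

$$\mathbb P\big(|\varphi(0)-m|>L_0h\big)\le3e^{-2\ell^2}.$$

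By (4.3) and $|\varphi|\le\sqrt d$, this forces $|m|\lesssim h$. Translation invariance and a union bound over an $h$-net complete the proof. ∎

We take $L\ge1$ and call the configurations described in Proposition 4.2 *good*. For these, $|x-Tx|=\varphi(x)-\varphi(Tx)\le2Lh$ and $W\le Lh$.

### 4.2 Fluctuations

Put $p=d/(d-2)$ and $q=d/(d-1)$.

**Lemma 4.3 (Moving one point).** *Let $z,z'$ be good and differ only in their first point. Let $\beta$ be the function equal on each $V_i$ to the mean of $|T'x-Tx|$ over $V_i$. Then*

$$\|\varphi'-\varphi\|_p\lesssim\frac1{nh},\qquad\|\beta\|_q\lesssim\frac1n,\qquad|W'-W|\lesssim\frac hn.$$

*Proof.* The last bound follows by using each critic as a competitor in the other problem.

For the first, take $b=4Lh$, $f=\min\{u_+,t\}$ and $g=f\circ T-f$. By (4.2), $\|g\|_1\le t/n$. If $x\in V_i$, then $V_i\subset B(x,b)$ and $f(z_i)=n\int_{V_i}(f+g)$. Since $g\lesssim h$, Lemma 3.1 gives

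$$|f\circ T-\tilde f|\lesssim\omega+\bar g\lesssim(h\bar g)^{1/2}.$$

Young's inequality gives $\|\bar g\|_p\le Cb^{-2}\|g\|_1$. Together with the Sobolev inequality for $\tilde f$, we obtain

$$\big\|f\circ T-{\textstyle\int}f\big\|_{2p}^2\lesssim\frac t{nh}.$$

On $\{u\circ T>t\}$ the function inside the norm is at least $t/2$. The same argument applies with $z$ and $z'$ exchanged, so

$$\lambda\{u\circ T>t\}+\lambda\{u\circ T'<-t\}\lesssim(nht)^{-p}=\frac1n\Big(\frac ht\Big)^p.\tag{4.4}$$

By (4.1), this also bounds $\lambda\{|u|>t\}$. Integrating from $t_0=1/(nh)$ to $\|u\|_\infty\lesssim h$ proves the first bound.

For the second, put $m(x)=\max\{u(Tx),-u(T'x)\}$ and $t_k=2^kt_0$. Divide the complement of $V_1\cup V_1'$ into the sets

$$A_0=\{m\le t_0\},\qquad A_k=\{t_{k-1}<m\le t_k\}\quad(k\ge1).$$

Only $O(\log n)$ of them are non-empty. By (4.4), $\{m>t\}$ is a union of $\lesssim(h/t)^p$ cells of $z$ or $z'$, and each of these meets $\lesssim1$ cells of $z$. So $A_k$ meets $N_k\lesssim(h/t_k)^p$ cells of $z$. This holds for $k=0$ too, because $(h/t_0)^p=n$.

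Let $u_k$ be $u$ truncated to $[-t_k,t_k]$. By (4.1),

$$\int_{A_k}\Gamma(x,T'x)\,dx\le\int(u_k\circ T-u_k\circ T')\,d\lambda\le\frac{2t_k}n.$$

Put $\beta_{ik}=\int_{V_i\cap A_k}|T'x-Tx|\,dx$. Lemma 3.2 gives $\sum_i\beta_{ik}^2\lesssim ht_k/n^2$. Since $1/q-1/2=1/(2p)$, Hölder's inequality yields

$$\Big(\sum_i\beta_{ik}^q\Big)^{1/q}\lesssim N_k^{1/(2p)}\,\frac{\sqrt{ht_k}}n\lesssim\frac hn.$$

The set $V_1\cup V_1'$ contributes $\lesssim h/n$ as well. Summing over $k$ gives $\|\beta\|_q\lesssim n^{1-1/q}h/n=1/n$. ∎

Put $\Lambda=4K(K+2)L$. For a Lipschitz map $v$ on $\mathbb T$, let $\operatorname{lip}v(x)$ be its Lipschitz constant on $B(x,3\Lambda h)$. Let $e(x,y)$ be the unit vector along the shortest representative of $x-y$. For $v:\mathbb T\to\mathbb R^d$, define

$$Q_v(x,y)=e(x,y)\cdot(v(x)-v(y)),\qquad\mathcal N(v)=\int Q_v(x,Tx)\,dx.$$

If $v$ is $l$-Lipschitz on a small ball containing $x$, differentiation shows that $Q_v(x,\cdot)$ is $2l$-Lipschitz there.

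**Proposition 4.4 (The linear terms are centred and small).** *Fix a bounded function $\chi$ and a Lipschitz field $v$. For the configuration $Z$, the variables $\int\varphi\chi$ and $\mathcal N(v)$ have mean zero, and*

$$\mathbb E\Big(\int\varphi\chi\Big)^2\lesssim\frac{\|\chi\|_{2d/(d+4)}^2}{nh^2},\qquad\mathbb E\,\mathcal N(v)^2\lesssim\frac{\|\operatorname{lip}v\|_{2d/(d+2)}^2}n.\tag{4.5}$$

*Each of the following holds with probability at least $1-e^{-\ell}$:*

$$\Big|\int\varphi\chi\Big|\lesssim\frac{\|\chi\|_\infty}{h\sqrt n},\qquad|\mathcal N(v)|\lesssim\frac{\operatorname{Lip}(v)}{\sqrt n},\qquad|W-\mathbb EW|\lesssim\frac h{\sqrt n}.\tag{4.6}$$

*Proof.* By (4.3), $\int\varphi\chi$ is centred. Since $e(x,Tx)=\nabla\varphi(x)$ a.e., so is $\int e(x,Tx)\cdot v(x)\,dx$. The reflection $x\mapsto2Z_i-x$ preserves the conditional law of $Z$ given $Z_i$, and therefore

$$\mathbb E\Big[\int_{V_i}e(x,Z_i)\,dx\ \Big|\ Z_i\Big]=0.\tag{4.7}$$

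Hence $\mathbb E\,\mathcal N(v)=0$.

Obtain $Z'$ by resampling $Z_1$. For a symmetric function $Y$ of the sample, the Efron–Stein inequality states that $\operatorname{Var}Y\le\frac n2\mathbb E(Y-Y')^2$. If $Z$ and $Z'$ are good, then

$$|\mathcal N(v)-\mathcal N'(v)|\le2\int\beta\operatorname{lip}v\,d\lambda.$$

The law of $(Z,Z')$ and the property of being good are translation invariant. Averaging over translations turns the squares of $\int(\varphi'-\varphi)\chi$ and $\int\beta\operatorname{lip}v$ into squared $L^2$ norms of convolutions. By Young's inequality, these norms are at most

$$\|\varphi'-\varphi\|_p\,\|\chi\|_{2d/(d+4)}\qquad\text{and}\qquad\|\beta\|_q\,\|\operatorname{lip}v\|_{2d/(d+2)}.$$

Outside the good event, the differences are bounded by $C\|\chi\|_1$ and by $C\operatorname{Lip}(v)\le Cn\|\operatorname{lip}v\|_1$. This has probability at most $2e^{-\ell^2}$. Lemma 4.3 now gives (4.5).

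Burkholder's inequality for the Doob martingale gives

$$\|Y-\mathbb EY\|_{L^\ell(\mathbb P)}\le C\ell\sqrt n\,\|Y-Y'\|_{L^\ell(\mathbb P)}.$$

Use Lemma 4.3 on the good event, and $(2e^{-\ell^2})^{1/\ell}\le2n^{-10}$ on its complement. Markov's inequality then yields (4.6). ∎

### 4.3 The latent loss of a perturbed encoder

The next estimate is deterministic, so it applies to encoders that depend on the sample.

**Theorem 4.5 (Estimate of the excess latent loss).** *Let $z$ be good. Let $H=\mathrm{id}+v$ be a $K$-bi-Lipschitz bijection of $\mathbb T$, with $v:\mathbb T\to\mathbb R^d$ Lipschitz, and put $J=|\det\nabla H|$. There is a number $\mathcal D\ge0$ such that*

$$W_1(H_\sharp\lambda_z,\lambda)-W\ge\frac{\mathcal D}2+\int\varphi\,(J-1)+\mathcal N(v)-\mathcal Lh\|\operatorname{lip}v\|_2^2,\tag{4.8}$$

*and, for every Lipschitz function $g$,*

$$\Big|\int g\,(J-1)\Big|\lesssim\|\operatorname{lip}g\|_2\big(\sqrt{h\mathcal D}+h\|J-1\|_2\big)+\operatorname{Lip}(g)\,\mathcal D.\tag{4.9}$$

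*Proof.* Since $H_\sharp(J\lambda)=\lambda$, there is a coupling $\pi$ of $J\lambda$ and $\lambda_z$ with

$$W_1(H_\sharp\lambda_z,\lambda)=\int|H(x)-H(y)|\,d\pi.$$

Call $(x,y)$ *short* if $|x-y|\le\Lambda h$, and *long* otherwise. Set

$$\mathcal D=\int_{\rm short}\Gamma\,d\pi+\frac1{2K}\int_{\rm long}|x-y|\,d\pi.$$

For a Lipschitz map $g$, let $l_i(g)$ be its Lipschitz constant on $B(z_i,2\Lambda h)$. Then $l_i(g)\le\operatorname{lip}g$ on $V_i$. Lemma 3.2 and Cauchy–Schwarz give

$$\sum_il_i(g)\int_{{\rm short},\,x\in V_i}|y-z_i|\,d\pi\lesssim\|\operatorname{lip}g\|_2\sqrt{h\mathcal D}.\tag{4.10}$$

Consider

$$\Delta(x,y)=|H(x)-H(y)|-\varphi(x)+\varphi(y)-Q_v(x,Tx).$$

For a short pair, convexity of the norm gives $|H(x)-H(y)|\ge|x-y|+Q_v(x,y)$. If $x\in V_i$, it follows that

$$\Delta(x,y)\ge\Gamma(x,y)-2l_i(v)|y-z_i|.$$

For a long pair, the choice of $\Lambda$ gives

$$\Delta(x,y)\ge\frac{|x-y|}K-2Lh-2(K+1)Lh\ge\frac{|x-y|}{2K}.$$

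By (4.10), we get $\int\Delta\,d\pi\ge\mathcal D/2-\mathcal Lh\|\operatorname{lip}v\|_2^2$. On the other hand,

$$\int(\varphi(x)-\varphi(y))\,d\pi=W+\int\varphi\,(J-1),$$

$$\int Q_v(x,Tx)\,d\pi=\mathcal N(v)+\int Q_v(x,Tx)\,(J-1)\,dx.$$

Since $|Q_v(x,Tx)|\lesssim h\operatorname{lip}v$ and $|J-1|\le C\operatorname{lip}v$, this proves (4.8).

For (4.9), the marginals of $\pi$ give

$$\int g\,(J-1)=\int\big(g(Tx)-g(y)\big)\,d\pi+\int(g-g\circ T)(J-1).$$

Use (4.10) on short pairs, $|y-Tx|\le2|x-y|$ on long pairs, and $|g-g\circ T|\lesssim h\operatorname{lip}g$ in the last term. ∎

**Corollary 4.6 (A fixed encoder).** *Fix $H$ as above, and put $\tau=\operatorname{Lip}(v)$ and $\delta=W_1(H_\sharp\lambda,\lambda)$. With probability at least $1-3e^{-\ell}$,*

$$W_1(H_\sharp\lambda_Z,\lambda)-W_1(\lambda_Z,\lambda)\ge\frac{\delta^2}{\mathcal L(h+\delta)}-\mathcal L\Big(\frac\tau{h\sqrt n}+h\tau^2\Big).$$

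*Proof.* Put $\mathcal D'=\mathcal D+h\tau^2$. Taking the supremum in (4.9) over 1-Lipschitz $g$ gives

$$\delta\le KW_1(J\lambda,\lambda)\lesssim\sqrt{h\mathcal D'}+\mathcal D'.$$

Hence $\delta^2/(h+\delta)\lesssim\mathcal D'$. Insert this and (4.6) into (4.8). ∎

## 5. Convergence results

If the class contains an exact autoencoder, (2.1) and Proposition 4.2 give the preliminary bound

$$\mathcal E(\hat a)\lesssim h\quad\text{with probability at least }1-e^{-\ell^2}.\tag{5.1}$$

### 5.1 Regular parametric classes

Let $\mathcal A=\{(F_\theta,G_\theta):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^N$ is compact. We call this class *regular* if it satisfies two conditions.

* **(P1)** For all $\theta,\theta'$, we have $\|G_\theta-G_{\theta'}\|_\infty\le K|\theta-\theta'|$. Also $F_\theta=F_{\theta'}+w$ for some $w:M\to\mathbb R^d$ with $\|w\|_\infty+\operatorname{Lip}(w)\le K|\theta-\theta'|$.
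* **(P2)** The set $\Theta_0=\{\mathcal E=0\}$ is non-empty, and $\operatorname{dist}(\theta,\Theta_0)\le K\mathcal E(\theta)$ for all $\theta$.

Condition (P2) is the usual non-degeneracy condition of minimum distance estimation, except that the exact parameter need not be unique.

**Theorem 5.1 (The root-$n$ rate).** *Let $d\ge4$ and let the class be regular. With probability at least $1-1/n$, every trained autoencoder satisfies*

$$W_1\big((G_{\hat\theta})_\sharp\lambda,\mu\big)+\operatorname{dist}(\hat\theta,\Theta_0)\le C\mathcal E(\hat\theta)\le\frac{C(\log n)^C}{\sqrt n}.$$

*Proof.* The first inequality follows from (1.1) and (P2). For the second, take an $n^{-2}$-net of $\Theta$ with at most $Cn^{2N}$ points, and $\ell=(2N+10)\log n$.

For each net point $\theta$, choose a nearest $\theta_0\in\Theta_0$ and put $t=|\theta-\theta_0|$. The points $Z_i=F_{\theta_0}(X_i)$ are i.i.d. uniform, and $F_\theta(X_i)=H(Z_i)$, where

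$$H=F_\theta\circ G_{\theta_0}=\mathrm{id}+v,\qquad\operatorname{Lip}(v)\le K^2t.$$

If $K^2t\le1/2$, then $H$ is a bi-Lipschitz bijection and Corollary 4.6 applies. The reconstruction error of $\theta$ is at most $Ct$ at every point of $M$. Hoeffding's inequality therefore gives $|\mathcal R_n(\theta)-\mathcal R(\theta)|\lesssim t/\sqrt n$ with probability at least $1-e^{-\ell}$. With probability at least $1-1/n$, these bounds hold at all such net points, together with (5.1).

Let $\theta$ be a net point nearest to $\hat\theta$. By (5.1) and (P2), the quantities $t$, $\mathcal R(\theta)$ and $\delta(\theta)$ are all $\lesssim h$. Since $\mathcal E_n(\theta)\le\mathcal E_n(\theta_0)+Cn^{-2}$, we obtain

$$\frac{\mathcal E(\theta)^2}h\lesssim\mathcal R(\theta)+\frac{\delta(\theta)^2}h\lesssim\frac t{h\sqrt n}+ht^2+n^{-2}.$$

Now use $t\le K\mathcal E(\theta)$ and absorb the term $ht^2$. This gives $\mathcal E(\theta)\lesssim n^{-1/2}$, and $\mathcal E(\hat\theta)\le\mathcal E(\theta)+Cn^{-2}$. ∎

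**Remark 5.2 (Data space versus latent space).** Theorem 5.1 fails for $d\ge5$ if one minimises $W_1((G_\theta)_\sharp\lambda,\mu_n)$ instead. Let $G_0$ embed $\mathbb T$ smoothly in the unit sphere of $\mathbb R^{2d}$. Put $\mu=(G_0)_\sharp\lambda$ and $G_\theta=\theta G_0$ for $\theta\in[1/2,2]$. With the encoder $G_0^{-1}$, this class is regular.

For unit vectors, $|\theta x-y|^2=\theta|x-y|^2+(1-\theta)^2$. For every sample, $w=W_1(\mu,\mu_n)\ge ch$ and $\int(\min_i|x-X_i|)^{-1}d\mu\le C/h$. Hence

$$\sqrt\theta\,w\le W_1\big((G_\theta)_\sharp\lambda,\mu_n\big)\le\sqrt\theta\,w+C(1-\theta)^2/h.$$

Compare with $\theta=1-c'h^2$ for small $c'$. Every minimiser then satisfies $1-\hat\theta\ge c''n^{-2/d}$.

### 5.2 Arbitrary smooth classes

We now drop (P1), (P2) and finite dimensionality. The class may consist of networks of any size.

**Theorem 5.3 (A rate without structural assumptions).** *Let $d\ge4$ and $\varepsilon>0$. There is $m=m(d,\varepsilon)$ with the following property. Suppose that $\mathcal A$ contains an exact autoencoder $a_0=(F_0,G_0)$, and that $F\circ G_0$ and $G$ have $C^m$ norm at most $K$ for all $(F,G)\in\mathcal A$. Then, with probability at least $1-1/n$, every trained autoencoder satisfies*

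$$W_1(\hat G_\sharp\lambda,\mu)\le C\mathcal E(\hat a)\le Cn^{-1/4-1/d+\varepsilon}.$$

*Proof.* By the entropy bound for $C^m$ balls, $\mathcal A$ has an $n^{-2}$-net in the uniform norm with at most $\exp(Cn^{2d/m})$ elements. Let $\ell$ be a large multiple of $n^{2d/m}$. By (5.1), only net elements $a=(F,G)$ with $\mathcal E(a)\lesssim h$ matter. Fix one, and put $H_1=F\circ G_0$ and $\delta=\delta(a)$.

The map $G\circ H_1-G_0$ is bounded in $C^2$ and has $L^1$ norm $\mathcal R(a)$. Its $C^1$ norm therefore tends to zero. Consequently $|G(H_1x)-G(H_1y)|\ge|x-y|/(2K)$ for large $n$. So $H_1$ is a diffeomorphism with uniformly Lipschitz inverse, and the density $\varrho$ of $F_\sharp\mu$ is bounded in $C^{m-1}$.

For $k\ne0$, its Fourier coefficients satisfy $|\hat\varrho(k)|\le C\min\{\delta|k|,|k|^{1-m}\}$. With $\eta=(d+2)/m$, it follows that

$$\|\varrho-1\|_{C^1}\le C\delta^{1-\eta}\le Cn^{\eta/2}(\delta+n^{-1/2})\lesssim\delta+n^{-1/2}.$$

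The last step uses $n^{\eta/2}\le\ell$.

Let $U$ be the Knothe–Rosenblatt map of $\varrho$, whose components are its successive conditional distribution functions. It sends $\varrho\lambda$ to $\lambda$, and $U-\mathrm{id}$ is periodic with $C^1$ norm at most $C\|\varrho-1\|_{C^1}$. Thus the points $Z_i=U(F(X_i))$ are i.i.d. uniform. Corollary 4.6 applies to $H=U^{-1}$, with $\tau\lesssim\delta+n^{-1/2}$.

By (4.6), both $W_1(\lambda_Z,\lambda)$ and $\mathcal E_n(a_0)/\gamma$ are within $\mathcal Lh/\sqrt n$ of the same number $\mathbb EW$. By Hoeffding's inequality, $|\mathcal R_n(a)-\mathcal R(a)|\lesssim n^{-1/2}$. A union bound makes all these estimates simultaneous over the net.

For a net element nearest to $\hat a$, we have $\mathcal E_n(a)\le\mathcal E_n(a_0)+Cn^{-2}$. Hence

$$\mathcal R_n(a)+\frac{\delta^2}h\lesssim\frac{\delta+n^{-1/2}}{h\sqrt n}+h(\delta+n^{-1/2})^2+\frac h{\sqrt n}.$$

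Absorb the terms containing $\delta$, and use $1/(nh)\le h/\sqrt n$, which holds for $d\ge4$. The left side is then $\lesssim h/\sqrt n$, and so $\mathcal E(a)\lesssim hn^{-1/4}$. The hidden factor is $Cn^{2dC'/m}$, which is at most $Cn^\varepsilon$ for large $m$. ∎

### 5.3 Minimax rates

Let the data now lie on $\mathbb T$. Suppose that their density satisfies $\rho\ge1/B$ and $\|\rho\|_{C^s}\le B$, where $s>0$ is not an integer. The minimax $W_1$ risk over this class is of order

$$\epsilon=n^{-(s+1)/(2s+d)}=r^{s+1},\qquad r=n^{-1/(2s+d)};$$

see Niles-Weed and Berthet (2022) and Divol (2022).

We use gradient encoders, as in the convex potential flows of Huang et al. (2021). Let

$$\Psi_K=\{\psi:\mathbb T\to\mathbb R\ :\ \|\psi\|_{C^{s+2}}\le K,\ \ I+\nabla^2\psi\ge K^{-1}I\}.$$

The encoder is $F_\psi=\mathrm{id}+\nabla\psi$ and the decoder is its inverse. The reconstruction error vanishes, and the generated density is $\rho_\psi=\det(I+\nabla^2\psi)$.

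We rely on Caffarelli's regularity theory on the torus (Cordero-Erausquin, 1999; see also Manole et al., 2024). It states that $\rho=\rho_{\psi_\star}$ for some $\psi_\star\in\Psi_{K_0}$, where $K_0$ depends only on $d,s,B$.

**Theorem 5.4 (Minimax optimality).** *Let $d\ge4$. Suppose that $\Psi\subset\Psi_K$ contains some $\psi_0$ with $\|\nabla\psi_0-\nabla\psi_\star\|_\infty\le K\epsilon$. Assume one of the following:*

*(a) the elements of $\Psi$ are trigonometric polynomials of degree at most $1/r$;*

*(b) $s\ge d/2-2$.*

*Then every measurable minimiser $\hat\psi$ of $W_1((F_\psi)_\sharp\mu_n,\lambda)$ over $\Psi$ satisfies*

$$\mathbb E\,W_1(\rho_{\hat\psi}\lambda,\rho\lambda)\le C(\log n)^C\,n^{-(s+1)/(2s+d)},$$

*where $C$ depends only on $d,s,B,K$.*

If $K$ is large in terms of $K_0$, a smooth Fourier truncation of $\psi_\star$ can serve as $\psi_0$. So case (a) gives an estimator that is minimax up to logarithms for every such $s$. In case (b) one may take $\Psi=\Psi_K$, and no bandwidth is needed.

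*Proof.* Take $\ell=10\log n$, so that $\mathcal Lh/r\to0$. The points $Z_i=F_{\psi_\star}(X_i)$ are i.i.d. uniform. Put

$$G=F_{\psi_\star}^{-1},\qquad w=\nabla(\hat\psi-\psi_\star),\qquad f=\rho_{\hat\psi}-\rho.$$

When $Z$ is good, apply Theorem 4.5 to $H=F_{\hat\psi}\circ G=\mathrm{id}+v$, where $v=w\circ G$. Here $J-1=(f/\rho)\circ G$.

Let $P_j$, $j\ge0$, be smooth Littlewood–Paley projections onto frequencies of order $2^j$. Put $P=\sum_{j\le j_0}P_j$, with $2^{j_0}$ of order $1/r$, so that $P$ fixes the polynomials of degree at most $d/r$. Then

$$\|f-Pf\|_\infty+\|\nabla(w-Pw)\|_\infty\le Cr^s.$$

If $g$ has degree at most $C/r$, then $\|\operatorname{lip}(g\circ G)\|_2\le C\|\nabla g\|_2$. Indeed, $\nabla g$ is reproduced by a kernel whose local supremum at scale $r$ has bounded integral. For such $g$, (4.9) applied to $g\circ G$ reads

$$\Big|\int gf\Big|\lesssim\|\nabla g\|_2\big(\sqrt{h\mathcal D}+h\|f\|_2\big)+\|\nabla g\|_\infty\mathcal D.\tag{5.2}$$

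*Step 1: the quadratic term.* Take $g=Pf$ in (5.2). By Bernstein's inequality,

$$\|f\|_2^2\lesssim\frac{\|f\|_2}r\big(\sqrt{h\mathcal D}+h\|f\|_2\big)+\frac{\mathcal D}r+r^s\|f\|_2.$$

Hence $\|f\|_2^2\lesssim\mathcal D/r+r^{2s}$.

Next, $f=\operatorname{tr}(A\nabla w)$, where

$$A=\int_0^1\operatorname{cof}\big(I+\nabla^2\psi_\star+t\nabla w\big)\,dt.$$

The field $A$ is uniformly elliptic, uniformly Hölder continuous and divergence free. The energy estimate gives $\|w\|_2\le C\|f\|_2$. The $W^{2,2}$ estimate for continuous coefficients (Gilbarg and Trudinger, 2001, Theorem 9.11) then gives $\|\nabla w\|_2\le C\|f\|_2$. Also $\|\operatorname{lip}v\|_2\le C(\|\nabla w\|_2+r^s)$. Since $hr^{2s}\le\epsilon^2/h$, we conclude that

$$h\big(\|f\|_2^2+\|\nabla w\|_2^2+\|\operatorname{lip}v\|_2^2\big)\lesssim\frac hr\,\mathcal D+\frac{\epsilon^2}h.\tag{5.3}$$

*Step 2: low frequencies.* Put $\Phi=\varphi\circ F_{\psi_\star}$. Let $\Xi$ be the vector measure, of total variation at most 2, defined by $\int\xi\cdot d\Xi=\mathcal N(\xi\circ G)$. The linear terms in (4.8) equal $\int\Phi f+\int w\cdot d\Xi$.

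Apply (4.5) to the kernel of $P_j$ and to its gradient, transported by $G$. For every $x$ and $2^{-j}\ge h$, this gives

$$\mathbb E|P_j\Phi(x)|^2\lesssim\frac{2^{j(d-4)}}{nh^2},\qquad\mathbb E|\nabla P_j\Phi(x)|^2\lesssim\frac{2^{j(d-2)}}{nh^2},\qquad\mathbb E|P_j\Xi(x)|^2\lesssim\frac{2^{jd}}n.\tag{5.4}$$

Since $r^{2-d}/n=\epsilon^2$, the variable

$$\Omega=h\|\nabla P\Phi\|_2^2+h^{-1}\|P\Xi\|_{H^{-1}}^2$$

satisfies $\mathbb E\,\Omega\lesssim\epsilon^2/h$.

Apply (5.2) to $g=P\Phi$, noting that $\|\nabla P\Phi\|_\infty\lesssim h/r$ on the good event. As $w$ has mean zero, we also have $|\int Pw\cdot d\Xi|\le C\|\nabla w\|_2\|P\Xi\|_{H^{-1}}$. Young's inequality and (5.3) give, for large $n$,

$$\Big|\int\Phi\,Pf\Big|+\Big|\int Pw\cdot d\Xi\Big|\le\frac{\mathcal D}8+\mathcal L\Big(\Omega+\frac{\epsilon^2}h\Big).\tag{5.5}$$

*Step 3: high frequencies.* Put

$$Y=\int\Phi\,(f-Pf)+\int(w-Pw)\cdot d\Xi.$$

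We claim that $|\mathbb E[Y\mathbf 1_{\rm good}]|\lesssim\epsilon^2/h$.

In case (a), $P$ fixes $\rho_{\hat\psi}$ and $\nabla\hat\psi$. So $f-Pf$ and $w-Pw$ are deterministic. Thus $Y$ is bounded and centred, and the claim follows from Proposition 4.2.

In case (b), the Hölder bounds on $f$ and $w$ give

$$|Y|\le C\sum_{j>j_0}\big(2^{-js}\|P_j\Phi\|_1+2^{-j(s+1)}\|P_j\Xi\|_1\big).$$

By (5.4) and (b), each of the $O(\log n)$ terms with $2^{-j}\ge h$ has expectation

$$\lesssim\frac{2^{j(d/2-2-s)}}{h\sqrt n}\lesssim\frac{r^{s+2-d/2}}{h\sqrt n}=\frac{\epsilon^2}h.$$

For the other terms, use $\|P_j\Phi\|_1\lesssim h$ and $\|P_j\Xi\|_1\le C$ on the good event. Their sum is $\lesssim h^{s+1}=h^{s+2-d/2}/(h\sqrt n)\le\epsilon^2/h$. This proves the claim.

*Step 4: comparison with $\psi_0$.* Put $v_0=\nabla(\psi_0-\psi_\star)\circ G$ and $W_0=W_1((F_{\psi_0})_\sharp\mu_n,\lambda)$. Send each cell $V_i$ to $Z_i+v_0(Z_i)$. By (3.1),

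$$W_0\le W-\sum_iv_0(Z_i)\cdot\int_{V_i}e(x,Z_i)\,dx+\frac{K^2\epsilon^2}2\sum_i\int_{V_i}\frac{dx}{|x-Z_i|}.$$

The first sum is centred, by (4.7). The second is at most $C/h$, because $\lambda(V_i)=h^d$. Hence $\mathbb E(W_0-W)\le C\epsilon^2/h$.

*Step 5: conclusion.* Combine the minimality of $\hat\psi$ with (4.8), (5.3) and (5.5). On the good event,

$$\frac{\mathcal D}4\le W_0-W-Y+\mathcal L\Big(\Omega+\frac{\epsilon^2}h\Big).$$

Steps 2 to 4 now give $\mathbb E[\mathcal D\mathbf 1_{\rm good}]\lesssim\epsilon^2/h$. Finally, (4.9) for 1-Lipschitz test functions and (5.3) yield

$$W_1(\rho_{\hat\psi}\lambda,\rho\lambda)\lesssim\sqrt{h\mathcal D}+\mathcal D+\epsilon.$$

Take expectations and use $\epsilon\le h$. The bad event contributes at most $Ce^{-\ell^2}$. ∎

**Remark 5.5 (Data on a manifold).** Suppose that a fixed preliminary encoder $Q$ maps $M$ bi-Lipschitzly onto $\mathbb T$, and that $Q_\sharp\mu$ has a density as above. Theorem 5.4 then applies to the encoders $F_\psi\circ Q$ and the decoders $Q^{-1}\circ F_\psi^{-1}$. The exponent does not involve the ambient dimension.

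**Remark 5.6 (Scope).** For $d\le2$, the root-$n$ rate up to a logarithm already follows from (2.1). For $d=3$, one can append to each observation an independent uniform angle, which the autoencoder copies. This leaves $\mathcal E$ unchanged, and Theorems 5.1 and 5.3 apply with $d=4$. We do not treat the unmodified loss in dimension three.

The homogeneity of the prior is used in (4.3) and (4.7), so our proofs do not cover Gaussian priors. We have not optimised the logarithms, and we do not claim that the exponent in Theorem 5.3 is sharp for $d\ge5$.

## References

L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields*, 173, 2019.

S. Arora, R. Ge, Y. Liang, T. Ma and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.

E. Bernton, P. E. Jacob, M. Gerber and C. P. Robert. On parameter estimation with the Wasserstein distance. *Inf. Inference*, 8, 2019. arXiv:1701.05146.

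S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E*, 90, 2014.

A. Chakrabarty and S. Das. Statistical regeneration guarantees of the Wasserstein autoencoder with latent space consistency. *NeurIPS*, 2021.

S. Chakraborty and P. L. Bartlett. A statistical analysis of Wasserstein autoencoders for intrinsically low-dimensional data. *ICLR*, 2024.

D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris Sér. I*, 329, 1999.

V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields*, 183, 2022.

S. Feng. Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304, 2026.

S. Feng and G. Mordant. Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597, 2026.

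D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

A. Gloria and F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.*, 39, 2011.

C.-W. Huang, R. T. Q. Chen, C. Tsirigotis and A. Courville. Convex potential flows: universal probability distributions with optimal transport and convex optimization. *ICLR*, 2021.

T. Liang. How well generative adversarial networks learn distributions. *J. Mach. Learn. Res.*, 22, 2021.

M. Loulakis and C. G. Makridakis. A new approach to generalisation error of machine learning algorithms: estimates and convergence. arXiv preprint, 2023.

T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.*, 52, 2024.

K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, 6, 1996.

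J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 50, 2022.

G. Patrini et al. Sinkhorn autoencoders. *UAI*, 2019.

N. Schreuder, V.-E. Brunel and A. S. Dalalyan. Statistical guarantees for generative models without domination. *ALT*, 2021. arXiv:2010.09237.

G. Stampacchia. Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier*, 15, 1965.

A. Stéphanovitch, E. Aamari and C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.*, 52, 2024. arXiv:2311.18613.

I. Tolstikhin, O. Bousquet, S. Gelly and B. Schölkopf. Wasserstein auto-encoders. *ICLR*, 2018.
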